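# Pivoting over Semimetric Polytopes: A Proof of the No Cut-Set Conjecture

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Throughout the paper $G=(V,E)$ is the complete graph on $n$ nodes. Its *semimetric polytope* $\mathcal M(G)$, also called the metric polytope, consists of the vectors $x\in\mathbb R^E$ that satisfy the *triangle inequalities*

$$x_{ij}-x_{ik}-x_{jk}\le 0\qquad\text{for all distinct } i,j,k\in V, \tag{1}$$

$$x_{ij}+x_{ik}+x_{jk}\le 2\qquad\text{for all distinct } i,j,k\in V. \tag{2}$$

Its integral points are the incidence vectors of the cuts of $G$, and their convex hull is the *cut polytope* $\mathcal C(G)$. All other vertices of $\mathcal M(G)$ are called *fractional*. The inequalities (1) alone define the *semimetric cone* $\widehat{\mathcal M}(G)$, and the cuts generate the *cut cone* $\widehat{\mathcal C}(G)$. We prove that, for $n\ge 6$, one can pivot from any fractional vertex of $\mathcal M(G)$ to any other without visiting a cut.

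The question concerns the shape of the two sets

$$X(G)=\mathcal M(G)\setminus\mathcal C(G),\qquad Y(G)=\widehat{\mathcal M}(G)\setminus\widehat{\mathcal C}(G),$$

which correspond to the two uses of $\mathcal M(G)$ that motivate the work of Frangioni, Lodi, and Rinaldi [9].

1. Maximizing over $\mathcal M(G)$ bounds the value of a maximum cut, and the bound fails to be tight exactly when all optimal solutions lie in $X(G)$. If only the triangles through one root node are kept, all the vertices are known: they are the extreme semicuts of [9]. For $\mathcal M(G)$ itself no description of the vertices is known, and for small $n$ they are listed by exploring the graph of the polytope. The cuts obstruct this exploration because they are highly degenerate: each lies on three quarters of the facets.
2. The points of $Y(G)$ are the semimetrics that do not embed isometrically in $\ell_1$ (see [8]). By the Japanese Theorem (see [13]), they provide the certificates of infeasibility for the multiflow problems that satisfy the cut condition but have no solution.

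Deza, Fukuda, Pasechnik, and Sato [6] proposed to skip the cuts in the exploration, and conjectured that no vertex is lost by doing so.

**No cut-set conjecture.** *For $n\ge6$, the fractional vertices induce a connected subgraph of the graph of $\mathcal M(G)$.*

The condition on $n$ is necessary, since for $n=5$ the 16 fractional vertices are pairwise nonadjacent. The conjecture has been verified by computer for $n\le 8$ [5, 6], and to our knowledge it was open for every $n\ge9$. Balinski's theorem [1] allows one to remove fewer than $\binom n2$ vertices, whereas there are $2^{n-1}$ cuts. The companion conjecture of Laurent and Poljak [11], that every fractional vertex is adjacent to a cut, also holds for $n\le8$, but Deza and Indik [7] refuted it for $n=9$.

We prove that both $X(G)$ and $Y(G)$ are connected for every $n\ge6$. This gives the conjecture, not only for $\mathcal M(G)$ but for every polytope containing it. For the same values of $n$ it also shows that the non-cut extreme rays of the semimetric cone are connected under adjacency, and so are the non-triangle facets of the cut polytope and of the cut cone.

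The closest earlier results are the theorems of Seymour [16], Barahona and Mahjoub [2], and Guenin [10], by which a gap between the cycle relaxation and the cuts is always witnessed by a $K_5$ minor. They do not relate a *given* fractional point to that minor, and for a complete graph their conclusion is trivial. We show that every point of $X(G)$ or $Y(G)$ can be deformed, inside that set, into one that has an obstruction on five nodes. Like Guenin [10] and Schrijver [15], we use the method of Lehman [12]. His theorem cannot be applied as it stands, because we have information on one connected component only, so we prove a local version. We then rule out the resulting structure by a metric argument.

Section 2 treats the cone, and Section 3 derives the results on polytopes. The local version of Lehman's theorem is proved in the Appendix.

## 2 Moving over the Semimetric Cone

For $S\subseteq V$, we write $\delta(S)$ both for the cut defined by $S$ and for its incidence vector. The incidence vector of an edge set $F$ is $\chi^F$, and $x(F)=\sum_{e\in F}x_e$. The all-ones vector is $\mathbf 1$. We use four standard facts, all of which can be found in [8].

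*Cycle inequalities.* If $C$ is a cycle and $O\subseteq C$ has odd cardinality, then every $x\in\mathcal M(G)$ satisfies

$$x(O)-x(C\setminus O)\le |O|-1. \tag{3}$$

*Switching.* To switch $x$ at $S$ is to replace $x_e$ by $1-x_e$ for all $e\in\delta(S)$. Switching preserves $\mathcal M(G)$ and $\mathcal C(G)$.

*Copying.* A vector $z$ on $G-v$ is extended to $G$ by *copying $u$ to $v$* if we set $z_{uv}=0$ and $z_{vi}=z_{ui}$ for all other $i$. Copying maps each of $\mathcal M,\mathcal C,\widehat{\mathcal M},\widehat{\mathcal C}$ for $G-v$ into the same polyhedron for $G$, and restriction maps them back.

*Pentagonal inequalities.* For distinct nodes $i,j,k,p,q$, the inequality

$$x_{ij}+x_{ik}+x_{jk}+x_{pq}\le\sum_{u\in\{i,j,k\}}(x_{up}+x_{uq}) \tag{4}$$

is valid for $\widehat{\mathcal C}(G)$. For $n=5$, the inequalities (1) and (4) describe $\widehat{\mathcal C}(G)$.

Call $x\in\mathcal M(G)$ *pentagonal* if some set $T$ of five nodes splits into two classes, one of them possibly empty, so that $x$ equals $2/3$ inside the classes and $1/3$ between them. Such points exist for every $T$ and every splitting: put $2/3$ on the ten edges of $T$, copy, and switch. They lie in $X(G)$, because a cut contains at most six of these ten edges. If the classes are $\{i,j,k\}$ and $\{p,q\}$, then $x$ violates (4).

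**Definition 1.** *Two points are* linked *in a set if a polygonal path inside the set joins them. A point of $Y(G)$ is* good *if it is linked in $Y(G)$ to a point that violates an inequality (4). Otherwise it is* bad.

**Theorem 1.** *For $n\ge5$, every point of $Y(G)$ is good.*

The proof is by induction on $n$, and the case $n=5$ is the last fact above. The induction passes through the polytope by means of the following lemma.

**Lemma 1.** *If every point of $Y(G)$ is good, then every point of $X(G)$ is linked in $X(G)$ to a pentagonal point.*

*Proof.* A point $x\in X(G)$ violates a facet inequality of $\mathcal C(G)$. Switching preserves pentagonal points, so we may assume that this facet contains the empty cut. The inequality is then homogeneous, and hence $x\in Y(G)$.

Let $\Gamma$ be a polygonal path in $Y(G)$ from $x$ to a point $x'$ violating (4). For small $\lambda>0$, the segment from $x$ to $\lambda x$ and the path $\lambda\Gamma$ lie in $\mathcal M(G)$ and avoid $\widehat{\mathcal C}(G)$. Finally, join $\lambda x'$ to a pentagonal point with classes $\{i,j,k\}$ and $\{p,q\}$. Every point of this last segment violates (4). ∎

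Until Theorem 1 is proved, we assume that $n\ge6$ and that the theorem holds for $n-1$ nodes.

**Lemma 2.** *Let $x$ be a bad point. Then*

(a) *for every node $v$, the restriction of $x$ to $G-v$ lies in $\widehat{\mathcal C}(G-v)$;*

(b) *if $x\in\mathcal M(G)$, no coordinate of $x$ equals $0$ or $1$.*

*Proof.* (a) Suppose that the restriction $z$ lies in $Y(G-v)$. Extend $z$ to $x'$ by copying some node to $v$. All points between $x$ and $x'$ restrict to $z$, so they lie in $Y(G)$. By induction $z$ is good, and copying along the corresponding path shows that $x'$ is good. Hence $x$ is good, a contradiction.

(b) If $x_{pq}=0$, then $x$ arises from its restriction to $G-q$ by copying. By (a) this gives $x\in\widehat{\mathcal C}(G)$, a contradiction.

Suppose that $x_{pq}=1$. For $z\in\mathcal M(G-q)$, let $\bar z\in \mathcal M(G)$ be obtained by copying $p$ to $q$ and switching at $\{q\}$. Thus $\bar z_{pu}+\bar z_{uq}=\bar z_{pq}=1$ for all other nodes $u$. By (1) and (2), $x$ has this form. We claim that

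$$\bar z\in\widehat{\mathcal C}(G)\iff z\in\mathcal C(G-q).$$

The map $z\mapsto\bar z$ is affine and sends cuts to cuts, which gives the implication from right to left. Conversely, let $\bar z$ be a positive combination of nonempty cuts. Each of them satisfies $\delta(S)_{pu}+\delta(S)_{uq}=\delta(S)_{pq}$ for all $u$, and therefore separates $p$ from $q$. The coefficients thus sum to $\bar z_{pq}=1$, and the claim follows.

By the claim and Lemma 1 for $G-q$, the point $x$ is linked in $Y(G)$ to some $\bar z$ with $z$ pentagonal. If the classes of $z$ have sizes three and two, then $\bar z$ violates an inequality (4). Otherwise one class contains three nodes $i,j,k$ different from $p$, and both sides of (4) equal 3 at $\bar z$. Join $\bar z$ to any point of $\widehat{\mathcal M}(G)$ violating this inequality. All points of the segment other than $\bar z$ violate it. In both cases $x$ is good, a contradiction. ∎

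Suppose now that a bad point exists. Call an inequality $a\cdot x\ge0$ *bad* if it is valid for $\widehat{\mathcal C}(G)$ and is violated by a bad point. The points of $\widehat{\mathcal M}(G)$ violating it form a convex subset of $Y(G)$, so they are all bad. By scaling, some of them lie in $\mathcal M(G)$.

Choose a bad inequality whose support $H\subseteq E$ has the smallest cardinality, and put

$$N=|H|,\qquad \Sigma=\{e\in H\mid a_e<0\}.$$

The set $\Sigma$ is nonempty, since semimetrics are nonnegative. Its edges are called *odd*, and the other edges of $H$ are *even*. A walk or cycle in $H$ is odd or even according to the number of odd edges it uses. A *cover* is a set of the form

$$B(S)=(\delta(S)\cap H)\,\triangle\,\Sigma,\qquad S\subseteq V.$$

A cover meets every odd cycle in an odd number of edges, and every even cycle in an even number. The symmetric difference of three covers is a cover.

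For $x\in\mathbb R^E$, define $y(x)\in\mathbb R^H$ by $y(x)_e=x_e$ if $e$ is even and $y(x)_e=1-x_e$ if $e$ is odd. Then $y(\delta(S))=\chi^{B(S)}$. Call $y\in\mathbb R^H$ *admissible* if $y\ge0$ and $y(C)\ge1$ for every odd cycle $C$ of $H$. By (3), $y(x)$ is admissible for every $x\in\mathcal M(G)$. We need an explicit converse.

For an admissible $y$, let $\ell^0_{uv}$ and $\ell^1_{uv}$ be the least $y$-lengths of an even and of an odd walk from $u$ to $v$ in $H$, with value $\infty$ if there is no such walk. An odd closed walk contains an odd cycle, so $\ell^0_{uv}+\ell^1_{uv}\ge1$. The *completion* of $y$ is the vector $x\in\mathbb R^E$ given by

$$x_{uv}=\begin{cases}\ell^0_{uv}&\text{if }\ell^0_{uv}<1/2,\\ 1-\ell^1_{uv}&\text{if }\ell^1_{uv}<1/2,\\ 1/2&\text{otherwise.}\end{cases} \tag{5}$$

**Lemma 3.** *The completion $x$ of an admissible vector $y$ lies in $\mathcal M(G)$ and satisfies $y(x)\le y$.*

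*Proof.* In each case of (5) we have $0\le x_{uv}\le1$ and

$$x_{uv}\le\ell^0_{uv},\qquad 1-x_{uv}\le\ell^1_{uv}. \tag{6}$$

Hence $y(x)\le y$.

Each triangle inequality can be written as $t_1+t_2+t_3\ge1$, with one term for each side $e$ of the triangle. Here each term is either $x_e$ (an even term) or $1-x_e$ (an odd term), and the number of odd terms is odd. The inequality is clear if two terms are at least $1/2$. Otherwise, say, $t_1,t_2<1/2$. By (5), these two terms are the lengths of walks of the corresponding parities. Their concatenation joins the ends of the third side, and its parity is opposite to that of $t_3$. Now (6) gives $1-t_3\le t_1+t_2$. ∎

The minimality of $H$ and Lemma 2(b) force a very regular structure.

**Theorem 2.** *Let $H$ and $\Sigma$ come from a bad inequality of smallest support, as above. Then there are integers $r,s,\kappa$, with $\kappa$ even and $2\le\kappa<\min\{r,s\}$, covers $B_1=\Sigma,B_2,\dots,B_N$ of size $s<N$, and odd cycles $C_1,\dots,C_N$ of size $r$, such that:*

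(a) *$|B_i\cap C_i|=1+\kappa$, and $|B_i\cap C_j|=1$ for $i\ne j$;*

(b) *every $e\in H$ lies in exactly $r$ of the cycles $C_i$, and $\sum_{i:\,e\in C_i}\chi^{B_i}=\mathbf 1+\kappa\chi^{\{e\}}$;*

(c) *the vector $\frac1r\mathbf 1$ is admissible, and every $x\in\mathcal M(G)$ with $y(x)\le\frac1r\mathbf 1$ is a bad point.*

The proof is given in the Appendix. Note that (a) makes the vectors $\chi^{C_i}$ a basis of $\mathbb R^H$, since the matrix $(|B_i\cap C_j|)$ is nonsingular.

*Proof of Theorem 1.* We derive a contradiction from Theorem 2.

**Case 1: $r=3$.** Then $\kappa=2$. Fix $e\in H$. By (b), there are three covers $B(S_1),B(S_2),B(S_3)$ such that $e$ lies in all three and every other edge of $H$ lies in exactly one. For $S=S_1\triangle S_2\triangle S_3$ we get $B(S)=H$, that is, $\Sigma=H\setminus\delta(S)$.

Every edge of $H-e$ lies in $\delta(S_1\triangle S_2)$ or in $\delta(S_1\triangle S_3)$. These two cuts therefore define a proper 4-colouring of $(V,H-e)$. Giving one end of $e$ a fifth colour yields a proper 5-colouring of $(V,H)$.

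Put $2/3$ on the pairs of nodes with different colours and $0$ on the other pairs. This defines a point of $\mathcal M(G)$, and its switching $x$ at $S$ satisfies $y(x)=\frac13\mathbf 1$. By (c), $x$ is bad. But $n\ge6$, so two nodes share a colour and $x$ has a coordinate equal to $0$ or $1$. This contradicts Lemma 2(b).

**Case 2: $r\ge4$.** By (c), $H$ has no odd triangle. It has no even triangle either. Such a triangle would meet every cover in an even number of edges, whereas by (b) its intersections with $r$ covers add up to $3$ or $3+\kappa$. So $H$ is triangle-free.

Let $x$ be the completion of $\frac1r\mathbf 1$. It is bad by (c) and Lemma 3. Every edge of $H$ lies on an odd cycle with $r$ edges, and $y(x)$ is admissible, so $y(x)=\frac1r\mathbf 1$. The ends of a two-edge path in $H$ are nonadjacent, and $2/r\le1/2$, so (5) determines $x$ on these pairs too. Altogether, if $u$ and $u'$ are joined in $H$ by a path with $h\in\{1,2\}$ edges, then

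$$x_{uu'}=\begin{cases}h/r&\text{if the path is even,}\\ 1-h/r&\text{if the path is odd.}\end{cases} \tag{7}$$

The cycle $C_1$ has $1+\kappa\ge3$ odd edges. If it also has an even edge, let $v$ be a node where an odd and an even edge of $C_1$ meet. Otherwise let $v$ be any node of $C_1$. Replace the two edges of $C_1$ at $v$ by the edge of $G$ joining their other ends, and give the new edge the parity of the path it replaces. This yields a cycle $C'$ of $G-v$ whose set $O$ of odd edges has odd cardinality. We have $|O|=1+\kappa$ in the first situation and $|O|=r-2$ in the second, so $|O|>1$. By (7),

$$x(O)-x(C'\setminus O)=|O|-1. \tag{8}$$

Let $vp$ be an odd edge of $C_1$, and let $vu_1,\dots,vu_k$ be all the even edges of $H$ at $v$. Put $U=\{u_1,\dots,u_k\}$.

*Claim 1: $k\le r-1$.*

The other neighbour of $p$ on $C_1$ is not adjacent to $v$ in $H$, so $U\cup\{v,p\}$ is a proper subset of $V$. By Lemma 2(a), the restriction of $x$ to this subset is a positive combination of cuts $\delta(S)$, where we may take $v\notin S$. By (7),

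$$x_{u_iu_j}=x_{vu_i}+x_{vu_j}\quad(i\neq j),\qquad x_{vp}=x_{vu_i}+x_{u_ip}.$$

Every cut in the combination satisfies the same equations. Hence no set $S$ contains two nodes of $U$, and every $S$ that meets $U$ contains $p$. It follows that

$$k/r=\sum_i x_{vu_i}\le x_{vp}=1-1/r,$$

which proves the claim.

By Lemma 2(a) again, the restriction of $x$ to $G-v$ can be written as $\sum_{S\in\mathcal S}\mu_S\,\delta(S)$ with all $\mu_S>0$. Say that $S$ *splits* a node set if it separates two of its nodes.

*Claim 2: if $S\in\mathcal S$ does not split $U$, then it does not split the node set of $C'$.*

Extend $\delta(S)$ to a cut $\delta(S^*)$ of $G$ by placing $v$ on the side of $U$ (on either side if $U$ is empty). Let $i\ne1$. By (a), the cycle $C_i$ consists of one odd edge $v_1v_r$ and a path $v_1,\dots,v_r$ of even edges. Since $x_{v_1v_r}=(r-1)/r$, the triangle inequalities give $x_{v_av_b}=|a-b|/r$ for all $a\neq b$.

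Omit $v$ from the sequence $v_1,\dots,v_r$ if it occurs there. The distance between the ends of the remaining sequence equals the sum of its consecutive distances. The same equation then holds for $\delta(S)$, so this sequence changes side at most once. Putting $v$ back creates no further change, because its neighbours on the path belong to $U$. Therefore $|B(S^*)\cap C_i|=1$ for all $i\ne1$.

The $N-1$ equations $y(C_i)=1$, $i\ne1$, define the line through $\frac1r\mathbf 1$ and $\chi^\Sigma$. Hence

$$\chi^{B(S^*)}=(1-\theta)\tfrac1r\mathbf 1+\theta\chi^\Sigma$$

for some $\theta$, and $\theta\ge0$ because $B(S^*)$ meets $C_1$. An edge of the nonempty set $H\setminus\Sigma$ gives $(1-\theta)/r\in\{0,1\}$, so $\theta=1$. Thus $B(S^*)=\Sigma$, which means that $\delta(S^*)$ contains no edge of $H$. In particular all nodes of $C_1$ lie on one side, and the claim follows.

Let $m$ be the sum of the $\mu_S$ over the sets $S\in\mathcal S$ that split $U$. If $k\le1$, then $m=0$. If $k\geq 2$, the closed tour $u_1,\dots,u_k,u_1$ has $x$-length $2k/r$ and crosses each of these cuts at least twice. In both cases Claim 1 gives

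$$m\le k/r<1.$$

By Claim 2, only these cuts contribute to the left-hand side of (8). Each of them satisfies the cycle inequality (3) for $C'$ and $O$. So $|O|-1\le m(|O|-1)$, and therefore $m\ge1$. This contradiction completes the proof. ∎

**Theorem 3.** *For $n\ge6$, any two points of $Y(G)$ are linked in $Y(G)$. In other words, the semimetrics on $n\ge 6$ points that do not embed in $\ell_1$ form a connected set.*

*Proof.* For each ordered 5-tuple of distinct nodes, the points of $\widehat{\mathcal M}(G)$ violating the corresponding inequality (4) form a convex subset of $Y(G)$. By Theorem 1 it suffices to link these sets to each other.

Suppose that one tuple arises from another by replacing a node $u$ with an unused node $v$. Then the two sets intersect: take a violating point on $G-v$ and copy $u$ to $v$. As $n\ge6$, such replacements lead from any tuple to any other. Indeed, the positions can be corrected one at a time, and a node needed in one position can first be released from another by replacing it with an unused node. ∎

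**Corollary 1.** *Let $n\ge6$. The pairs $(c,d)\in\mathbb R^E_+\times\mathbb R^E_+$ of capacities and demands that satisfy the cut condition but admit no feasible multiflow form a connected set.*

*Proof.* For $x\in Y(G)$, let $W_x$ consist of the pairs that satisfy the cut condition and have $x\cdot(c-d)<0$. This set is convex, and it is nonempty because $x$ can be separated from $\widehat{\mathcal C}(G)$. By the Japanese Theorem, the set in the statement is the union of the $W_x$. A pair in $W_x$ lies in $W_{x'}$ for all $x'$ near $x$. So the component of the union that contains $W_x$ is a locally constant function of $x$, and it is constant by Theorem 3. ∎

## 3 Pivoting over the Semimetric Polytope

We now return to polytopes. The next result applies to every relaxation of $\mathcal M(G)$, and in particular to the rooted semimetric polytopes of [9] and to their intersections.

**Theorem 4.** *Let $n\ge6$, and let $P\subseteq\mathbb R^E$ be a convex set containing $\mathcal M(G)$. Then $P\setminus\mathcal C(G)$ is connected.*

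*Proof.* First let $P=\mathcal M(G)$. By Theorem 1 and Lemma 1, it suffices to link the pentagonal points in $X(G)$. Those with a given set $T$ and a given splitting of $T$ form a convex set.

Replace a node $u\in T$ by a node $v\notin T$, placed in either class. The old and the new convex sets intersect, as one sees by copying $u$ to $v$ and, if necessary, switching at $\{v\}$. These replacements lead from $T$ to any other set of five nodes. Replacing $u$ by $v$ and then $v$ by $u$ can also move $u$ to the other class. So all pentagonal points are linked.

In general, a point $x\in P\setminus\mathcal M(G)$ violates a triangle inequality. This inequality is a switching of one of type (2), so it is tight at some pentagonal point $z$. Every point of the segment from $x$ to $z$, other than $z$, violates it. Hence the segment lies in $P\setminus\mathcal C(G)$. ∎

To pass from connected sets to pivots we use an elementary lemma. Two facets of a polytope are *adjacent* if they meet in a face of codimension two.

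**Lemma 4.** *Let $Q\subseteq P$ be polytopes of the same dimension such that $P\setminus Q$ is connected. Then:*

(a) *the set $W$ of the objectives $c$ with $\max_P c\cdot x>\max_Q c\cdot x$ is connected;*

(b) *the vertices of $P$ outside $Q$ induce a connected subgraph of the graph of $P$;*

(c) *the facets of $Q$ whose inequalities are not valid for $P$ are connected under adjacency.*

*Proof.* (a) The set $W$ is the union, over $x\in P\setminus Q$, of the nonempty convex sets $\{c\mid c\cdot x>\max_{z\in Q}c\cdot z\}$. Argue as in Corollary 1.

(b) For $c\in W$, the optimal face of $P$ is disjoint from $Q$, and its graph is connected. It thus determines one component of the subgraph in question. For $c'$ near $c$, the optimal face for $c'$ is contained in the one for $c$. So the component is locally constant on $W$, and it is constant by (a). Finally, every vertex of $P$ outside $Q$ is the unique optimum of some objective, and this objective belongs to $W$.

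(c) Fix a point $o$ in the relative interior of $Q$. For $x\in P\setminus Q$, let $\pi(x)$ be the point where the segment from $o$ to $x$ leaves $Q$. The facets through $\pi(x)$ are all violated by $x$. They are connected under adjacency, since they correspond to the vertices of a face of the polar of $Q$. For $x'$ near $x$, the facets through $\pi(x')$ are among those through $\pi(x)$. Hence all the facets obtained in this way lie in one component.

Now let $F$ be a facet violated by a point of $P$. Moving slightly from the relative interior of $F$ towards that point gives some $x\in P$ that violates $F$ only. Then $\pi(x)\in F$, so $F$ is among the facets obtained. ∎

Our main result follows.

**Theorem 5.** *For $n\ge6$, the fractional vertices of $\mathcal M(G)$ induce a connected subgraph of its graph. More generally, for $n\geq 6$ and every polytope $P\subseteq\mathbb R^E$ containing $\mathcal M(G)$, the vertices of $P$ that are not cuts induce a connected subgraph of the graph of $P$.*

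*Proof.* The polytope $\mathcal C(G)$ is full-dimensional, and a vertex of $P$ that lies in $\mathcal C(G)$ is a cut. Apply Theorem 4 and Lemma 4(b). ∎

**Corollary 2.** *Let $n\ge6$. Then:*

(a) *the weight vectors $c\in\mathbb R^E$ for which the semimetric bound exceeds the maximum cut form a connected set;*

(b) *the extreme rays of $\widehat{\mathcal M}(G)$ that are not generated by cuts are connected under adjacency;*

(c) *the facets of $\mathcal C(G)$ that are not defined by triangle inequalities are connected under adjacency, and the same holds for $\widehat{\mathcal C}(G)$.*

*Proof.* Apply Lemma 4 to $\mathcal C(G)\subseteq\mathcal M(G)$, using Theorem 4, and to the sections of the two cones by the hyperplane $x(E)=1$, using Theorem 3. In both cases, a facet inequality of the smaller polytope that is valid for the larger one also defines a facet of the larger one. It is therefore a triangle inequality. ∎

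Consequently the enumeration scheme of [6] is exact for every $n\ge6$: a search that starts at one fractional vertex and never expands a cut finds all fractional vertices. In the same way, an enumeration of the facets of $\mathcal C(G)$ by adjacency, as in [3], may start at a non-triangle facet and never expand a triangle facet. We obtain no polynomial bound on the number of pivots between two fractional vertices.

Completeness of $G$ cannot simply be dropped. For $K_5$ with a pendant edge, the semimetric polytope is $\mathcal M(K_5)\times[0,1]$, and its fractional vertices form 16 components. We leave open whether, for an arbitrary graph, every component contains a vertex whose coordinates are multiples of $1/3$.

## References

1. M. Balinski, *On the graph structure of convex polyhedra in $n$-space*, Pacific Journal of Mathematics, 11 (1961), pp. 431–434.
2. F. Barahona and A. Mahjoub, *On the cut polytope*, Mathematical Programming, 36 (1986), pp. 157–173.
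3. T. Christof and G. Reinelt, *Decomposition and parallelization techniques for enumerating the facets of combinatorial polytopes*, International Journal of Computational Geometry and Applications, 11 (2001), pp. 423–437.
4. N. de Bruijn and P. Erdős, *On a combinatorial problem*, Indagationes Mathematicae, 10 (1948), pp. 421–423.
5. A. Deza, K. Fukuda, T. Mizutani, and C. Vo, *On the face lattice of the metric polytope*, in Discrete and Computational Geometry, vol. 2866 of Lecture Notes in Computer Science, Springer, 2003, pp. 118–128.
6. A. Deza, K. Fukuda, D. Pasechnik, and M. Sato, *On the skeleton of the metric polytope*, in Discrete and Computational Geometry, vol. 2098 of Lecture Notes in Computer Science, Springer, 2001, pp. 125–136.
7. A. Deza and G. Indik, *A counterexample to the dominating set conjecture*, Optimization Letters, 1 (2007), pp. 163–169.
8. M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, Berlin, 1997.
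9. A. Frangioni, A. Lodi, and G. Rinaldi, *Optimizing over semimetric polytopes*, in Integer Programming and Combinatorial Optimization, vol. 3064 of Lecture Notes in Computer Science, Springer, 2004, pp. 431–443.
10. B. Guenin, *A characterization of weakly bipartite graphs*, Journal of Combinatorial Theory, Series B, 83 (2001), pp. 112–168.
11. M. Laurent and S. Poljak, *The metric polytope*, in Integer Programming and Combinatorial Optimization, E. Balas, G. Cornuéjols, and R. Kannan, eds., 1992, pp. 274–286.
12. A. Lehman, *The width-length inequality and degenerate projective planes*, in Polyhedral Combinatorics, DIMACS Series, vol. 1, AMS, 1990, pp. 101–105.
13. M. Lomonosov, *Combinatorial approaches to multiflow problems*, Discrete Applied Mathematics, 11 (1985), pp. 1–93.
14. M. Padberg, *Lehman's forbidden minor characterization of ideal 0–1 matrices*, Discrete Mathematics, 111 (1993), pp. 409–420.
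15. A. Schrijver, *A short proof of Guenin's characterization of weakly bipartite graphs*, Journal of Combinatorial Theory, Series B, 85 (2002), pp. 255–260.
16. P. Seymour, *Matroids and multicommodity flows*, European Journal of Combinatorics, 2 (1981), pp. 257–290.
17. P. Seymour, *On Lehman's width-length characterization*, in Polyhedral Combinatorics, DIMACS Series, vol. 1, AMS, 1990, pp. 107–117.

## Appendix

**Proof of Theorem 2.** Steps 1, 2, and 4 below adapt the proofs of Lehman's theorem in [12, 14, 17], including a count that goes back to de Bruijn and Erdős [4]. The use of symmetric differences in Step 3 is as in [10, 15]. Unlike in those papers, proper minors of $(H,\Sigma)$ need not have integral covering polyhedra, and we may only move among inequalities that are tight at $\Sigma$. Step 5 deals with the latter restriction.

Consider the polyhedra

$$\mathcal B=\{w\in\mathbb R^H_+\mid w(B)\ge1\text{ for every cover }B\},$$

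$$\mathcal D=\operatorname{conv}\{\chi^C\mid C\text{ an odd cycle of }H\}+\mathbb R^H_+\ \subseteq\ \mathcal B,$$

and the face $\mathcal F=\{w\in\mathcal B\mid w(\Sigma)=1\}$. For $w\in\mathcal F$, the inequality

$$w\cdot y(x)\ge1 \tag{9}$$

is homogeneous in $x$ and valid for $\widehat{\mathcal C}(G)$. Call $w\in\mathcal F$ *bad* if (9) is a bad inequality, and *critical* if in addition $w$ is a vertex of $\mathcal B$.

The chosen inequality $a\cdot x\ge0$ has the form (9), with $w_e$ proportional to $|a_e|$. So a bad vector exists. In particular the empty set is not a cover. Hence $H$ contains an odd cycle, and $N\ge3$. We note three further facts.

- Every bad $w$ is strictly positive, by the minimality of $H$.
- No bad $w$ lies in $\mathcal D$, since $y(x)$ is admissible for all $x\in\mathcal M(G)$.
- A critical vector exists. Indeed, take a bad point $x\in\mathcal M(G)$ violating the chosen inequality, and a vertex of $\mathcal F$ minimizing $w\cdot y(x)$.

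A cover $B$ is *tight* for $w$ if $w(B)=1$. A critical vector is a positive vertex of $\mathcal B$, so it has a *basis*, that is, $N$ tight covers with linearly independent incidence vectors.

*Step 1: counting.* Let $w$ be critical, with basis $B_1,\dots,B_N$. Let $m_e$ be the number of basis covers containing $e$.

Fix $e\in H$, and let $\mathcal D_e$ be the projection of $\mathcal D$ on $\mathbb R^{H-e}$. The restriction $w'$ of $w$ to $H-e$ lies in $\mathcal D_e$. Otherwise a separating hyperplane would give an admissible $y$ with $y_e=0$ and $w\cdot y<1$. By Lemma 3, the completion of $y$ would violate (9) and have a coordinate equal to $0$ or $1$, contrary to Lemma 2(b).

For $e\notin B_i$, the inequality $z(B_i)\ge1$ is valid for $\mathcal D_e$. The $N-m_e$ independent equations

$$z(B_i)=1\qquad\text{for all } i \text{ with } e\notin B_i \tag{10}$$

therefore define a face of $\mathcal D_e$ that contains $w'$ and has dimension at most $m_e-1$. By Carathéodory's theorem, $w'$ is a convex combination of $\alpha$ vertices $\chi^{Z_1-e},\dots,\chi^{Z_\alpha-e}$ of this face, plus a combination of $\beta$ of its extreme rays. Here the $Z_k$ are odd cycles, all coefficients are positive, and $\alpha+\beta\le m_e$.

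Let $e\notin B_i$. Each $Z_k$ meets $B_i$ exactly once, and the rays vanish on $B_i$. Since $w>0$, every edge of $B_i$ lies in some $Z_k$. Thus

$$|B_i|\le\alpha\le m_e. \tag{11}$$

No $B_i$ equals $H$, for then $H$ would be the only tight cover. Summing over the pairs $(i,e)$ with $e\notin B_i$, we get

$$N=\sum_{(i,e)}\frac1{N-|B_i|}\le\sum_{(i,e)}\frac1{N-m_e}=|\{e\mid m_e<N\}|\le N.$$

Equality holds throughout, and so

$$m_e<N\ \text{ for all } e,\qquad |B_i|=m_e\ \text{ whenever } e\notin B_i. \tag{12}$$

By (11), it follows that $\alpha=m_e$ and $\beta=0$. Moreover, if $e\notin B_i$, then each edge of $B_i$ lies in exactly one $Z_k$.

*Step 2: uniqueness of the basis.* Suppose that two bases, of the same or of different critical vectors, share $N-1$ covers. We show that they coincide. If an edge $e$ is missed by a shared cover, then by (12) the value $m_e$ is the same for both bases. So $e$ lies in both or in neither of the two remaining covers. If $e$ lies in all shared covers, then by (12) it lies in neither of the remaining ones. Hence the remaining covers are equal.

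Any tight cover outside a basis could be exchanged into it. Therefore a critical vector has exactly $N$ tight covers. From now on we fix a critical $w$ and number its tight covers so that $B_1=\Sigma$.

*Step 3: regularity.* Suppose that $B_i\cup B_j=H$ for some $i\neq j$. Take a third index $k$, and let $B'=B_i\triangle B_j\triangle B_k$. Then $B'$ is a cover, and

$$\chi^{B'}+\chi^{B_k}\le\chi^{B_i}+\chi^{B_j}.$$

Taking the inner product with $w>0$ shows that equality holds and that $B'$ is tight. This contradicts the linear independence of the tight covers.

Thus any two tight covers miss a common edge. By (12), all the numbers $|B_i|$ and $m_e$ equal one integer $s<N$. Hence $w=\frac1s\mathbf 1$. We have $s\ge2$: otherwise every edge would form a cover, an odd cycle would be all of $H$, and $w$ would lie in $\mathcal D$.

In Step 1, each $Z_k-e$ has an edge that lies in no other $Z_l$, so its coefficient is $1/s$. Consequently, for each $e$, the sets $Z_1-e,\dots,Z_s-e$ partition $H-e$. Their incidence vectors are affinely independent, and so they affinely span the $(s-1)$-dimensional solution space of (10) in $\mathbb R^{H-e}$. As their supports are disjoint and nonempty, they are the only 0–1 solutions of (10).

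*Step 4: the cycles $C_2,\dots,C_N$.* Define $g_1,\dots,g_N\in\mathbb R^H$ by $g_i(B_i)=1$ and $g_i(B_j)=0$ for $j\ne i$. By Step 2, $w$ is a simple vertex of $\mathcal B$, and the $g_i$ are the directions of the edges of $\mathcal B$ at $w$. These edges are bounded. Indeed, an unbounded edge would have the direction of a unit vector $\chi^{\{e\}}$, which would give $m_e=1$.

Let $i\ne1$, and let $w^i$ be the other end of the edge with direction $g_i$. This edge lies in $\mathcal F$. Suppose that it is disjoint from $\mathcal D$. Separation then gives an admissible $y$ with $w\cdot y<1$ and $w^i\cdot y<1$. The completion of $y$ violates (9) for $w$, so it is a bad point. It also violates (9) for $w^i$, so $w^i$ is critical. The bases of $w$ and $w^i$ share $N-1$ covers, and Step 2 gives $w^i=w$, a contradiction.

So the edge meets $\mathcal D$. The intersection is a bounded face of $\mathcal D$, and hence contains $\chi^{C_i}$ for some odd cycle $C_i$. Write $\chi^{C_i}=w+\kappa_ig_i$, where $\kappa_i>0$. Then

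$$|B_i\cap C_i|=1+\kappa_i,\qquad |B_j\cap C_i|=1\quad(j\ne i).$$

Thus $\kappa_i$ is an even integer with $2\le\kappa_i<s$. Summing over all tight covers gives $s|C_i|=N+\kappa_i$, which determines $\kappa_i$ modulo $s$. So the $\kappa_i$ have a common value $\kappa$, the cycles $C_i$ have a common size $r>\kappa$, and

$$rs=N+\kappa. \tag{13}$$

*Step 5: the cycle $C_1$.* Put $z_i=w+\kappa g_i$ for all $i$, so that $z_i=\chi^{C_i}$ for $i\ne1$. For every edge $e$ we have $\sum_{i:\,e\in B_i}g_i=\chi^{\{e\}}$, because both sides have the same sum over each $B_j$. Hence

$$\sum_{i:\,e\in B_i}z_i=\mathbf 1+\kappa\chi^{\{e\}}. \tag{14}$$

Let $e\in B_1$. For each of the $s-1$ indices $i\ne1$ with $e\in B_i$, the vector $\chi^{C_i-e}$ is a 0–1 solution of (10). These vectors are distinct, since two different cycles differ in more than one edge. By Step 3 they account for all but one of the sets $Z_k-e$. If $Z-e$ is the remaining set, then (14) shows that $z_1$ agrees with $\chi^Z$ outside $e$.

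Since $|B_1|\ge2$, we can repeat this argument with a second edge of $B_1$, and so $z_1$ is a 0–1 vector. Thus $z_1-\chi^Z=\theta\chi^{\{e\}}$ with $\theta\in\{-1,0,1\}$. Both $z_1(B_1)=1+\kappa$ and $|Z\cap B_1|$ are odd, so $\theta=0$. We set $C_1=Z$. Then (a) holds, and summing over the tight covers gives $|C_1|=r$.

*Step 6: conclusion.* By (14), the number of indices $i$ with $e\in B_i$ and $f\in C_i$ is $1+\kappa$ if $e=f$, and is $1$ otherwise. Keeping $f$ fixed gives the identity in (b). Summing the coordinates of that identity and using (13) shows that each edge lies in exactly $r$ of the cycles.

Every odd cycle $C$ meets all $N$ tight covers, so $s|C|\ge N>(r-1)s$. Hence $|C|\ge r$, and $\frac1r\mathbf 1$ is admissible. Finally, if $x\in\mathcal M(G)$ and $y(x)\le\frac1r\mathbf 1$, then

$$w\cdot y(x)\le\frac N{rs}<1.$$

So $x$ violates the bad inequality (9), and it is a bad point. This proves (c). ∎
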